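# How Many Should Each Voter Pick? Minimax Approval Elections When the Voter Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

An approval election with many candidates can learn its outcome quickly or very slowly, depending on the number $K$ of candidates that each voter selects. The best $K$ depends on the voter distribution, which is unknown when the ballot is designed.

We solve the resulting minimax problem exactly. To select $W$ winners from $M$ candidates, draw each voter's $K$ with probability proportional to $1/(1+|K-W|)$ and count approvals. This election learns at least as fast as pairwise majority on *complete rankings* collected from a fraction $1/(H_W+H_{M-W}-1)$ of the voters, where $H_n$ is the $n$th harmonic number. The guarantee holds at every noise level, for the Mallows model and for all independent utility models in which winners dominate losers in likelihood ratio. Every other distribution of $K$ has a strictly worse guarantee. We give the corresponding exact solution for every division of the candidates into tiers.

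Finally, we show that better aggregation of the approval ballots can gain at most a factor of two in the worst case. For selecting winners, even complete rankings with the best fixed positional scoring rule gain only a constant factor.

## 1 Introduction

Participatory budgeting elections, polls and crowdsourcing tasks often ask each participant for an unordered set of $K$ favorites. Garg, Gelauff, Sakshuwong and Goel (2019) showed that the choice of $K$ has a large effect on the number of voters needed, and that large deviation rates identify the best $K$ for a given voter distribution. They also pointed out that the organizer may not know this distribution in advance.

Guessing is costly. If two strong candidates compete for one seat, only $K=1$ separates them often. If many candidates are nearly tied, $K=1$ wastes almost every vote. Complete rankings avoid the dilemma but are burdensome to provide.

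In this work, we determine how close approval ballots can come to complete rankings when the design is fixed in advance. The answer is a harmonic sum, and exactly one design attains it. Section 3 sets up the problem. Then:

**Section 4.1.** We introduce *Harmonic Approval* and compare it, election by election, with pairwise majority on complete rankings. With one winner, it loses a factor of at most $H_{M-1}$, which is below 5 for 70 candidates. Under the Mallows, Plackett–Luce and Thurstone models, the comparison extends to every aggregation rule at the cost of at most another factor of two.

**Section 4.2.** We prove that Harmonic Approval is the unique minimax approval design, for every number of candidates and every election goal.

**Sections 5.1 and 5.2.** We show that the logarithmic loss survives if approval ballots are aggregated optimally, or if they are replaced by rankings and a fixed scoring rule. The Borda count and plurality can lose a factor of order $M$.

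**Section 5.3.** We allow each voter to follow a different model. With one winner, the optimal loss becomes $\Theta(\log^2M)$, and the same design attains it.

All proofs appear in the Appendix.

## 2 Related work

**Choosing the size of an approval ballot.** The closest work is that of Garg et al. (2019), whose model and learning rates we use. They show that randomizing $K$ cannot help select winners from a *known* Mallows model. Caragiannis and Micha (2017) proposed drawing $K$ uniformly at random. They show that this recovers a Mallows ranking from polynomially many voters, whereas every fixed $K$ needs exponentially many. Our results show that the uniform choice is exactly minimax for ranking all candidates. For selecting winners, it loses a factor of $M-1$ where $O(\log M)$ is possible. Procaccia and Shah (2015) study optimal aggregation once $K$ is fixed.

**Learning from rankings and choices.** Caragiannis, Procaccia and Shah (2013) show that rules consistent with pairwise majority have optimal sample complexity under the Mallows model, which motivates our benchmark. Nguyen (2022) and Chen et al. (2022) analyze counting rules for top-set recovery from choices and partial rankings. Alovisetti, Mussi and Metelli (2026) study log-concave utility models with an unknown noise law. They give worst-case bounds for complete rankings and for single favorites, the latter depending on the smallest probability of being ranked first. Their bound on ratios of winning probabilities is a relative of the case $K=1$ of our Proposition 1. To our knowledge, no earlier work gives one approval design that is within a logarithmic factor of complete rankings on every instance, or identifies a minimax distribution of $K$.

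**Worst-case efficiency and harmonic weights.** Comparing procedures by their worst relative efficiency goes back to Hodges and Lehmann (1956). For one winner, the scoring rule obtained by averaging our design uses the rank scores of Savage (1956). Harmonic weights also appear in the study of distortion (Boutilier et al. 2015; see also arXiv:2612.18390), where the objective is welfare.

## 3 Model

### 3.1 Model primitives

**Candidates and voters.** There are $M\ge2$ candidates. Each of $N$ voters independently draws a ranking $\sigma$ from a distribution $F$, where $\sigma(i)$ is the position of candidate $i$.

**Election goal.** A goal $G$ specifies the sizes of $T\ge2$ ordered tiers. For the analysis, we label the candidates so that the correct tiers $C_1,\dots,C_T$ are consecutive intervals of $\{1,\dots,M\}$. The *cuts* of $G$ are
$$\partial G=\{|C_1|+\dots+|C_t| : 1\le t<T\}.$$
Selecting $W$ winners corresponds to $\partial G=\{W\}$. We call $(i,j)$ a *cross pair* if $i$ is in a better tier than $j$, and write $\pi_{ij}=\Pr(\sigma(j)<\sigma(i))$.

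**Elicitation and aggregation.** An *approval design* is a distribution $D=(d_1,\dots,d_{M-1})$. Each voter independently receives $K\sim D$ and approves her top $K$ candidates. Candidates are sorted by approval count, with ties broken at random. A *scoring rule* instead awards $\beta(\sigma(i))$ points to $i$, where $\beta$ is non-increasing.

**Learning rates.** For a cross pair, let
$$t^i(K)=\Pr(\sigma(i)\le K<\sigma(j)),\qquad t^j(K)=\Pr(\sigma(j)\le K<\sigma(i)).$$
Let $t^i(D),t^j(D)$ be their averages under $D$, and put $\psi(x,y)=(\sqrt x-\sqrt y)^2$. When $t^i(D)\ge t^j(D)$, as in all our models, the probability of misordering the pair decays exponentially in $N$ at rate
$$r_{ij}(D)=-\log\big(1-\psi(t^i(D),t^j(D))\big).$$
For a scoring rule, the rate is
$$r_{ij}(\beta)=\sup_{z\ge0}\ -\log \mathbb E\, e^{-z(\beta(\sigma(i))-\beta(\sigma(j)))}.$$
The rate $r$ of the election is the minimum over cross pairs, and the outcome is wrong with probability at most $M^2e^{-rN}$ (Garg et al. 2019, Propositions 2–4). We write $h=1-e^{-r}$.

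### 3.2 Tiered voter distributions

Some assumption on $F$ is needed. If two candidates are always adjacent, at a uniformly random position, then every approval design separates them with probability only $1/(M-1)$.

**Definition 1.** A distribution $F$ is *tiered* if it is one of the following.

- A *tiered utility model*. Voters sort candidates by decreasing independent utilities $U_l$ with densities $f_l$, and every cross pair satisfies
$$f_i(x)f_j(y)\ge f_i(y)f_j(x)\qquad\text{for all }x>y.\tag{1}$$
- A *Mallows model*. Here $F(\sigma)\propto\phi^{d(\sigma,\sigma^*)}$, where $0<\phi<1$, $d$ is the Kendall distance, and $\sigma^*$ respects the tiers.

The first class is nonparametric and requires no ordering within a tier. It contains every location model $U_l=\theta_l+\varepsilon_l$ with i.i.d. log-concave noise and locations that respect the tiers. Examples are the Thurstone model (Gaussian noise) and the Plackett–Luce model (Gumbel noise). Both classes have $\pi_{ij}\le1/2$, and both are closed under reversing all rankings along with the tiers.

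**Proposition 1.** *In a tiered utility model, $t^j(K)\le2\pi_{ij}\,t^i(K)$ for every cross pair and every $K$.*

Thus a head-to-head advantage is visible at every ballot size. If $F$ has full support and all $\pi_{ij}<1/2$, then $t^i(K)>t^j(K)$ for all $K$. This is the condition for *asymptotic design invariance* in Garg et al.: all non-constant scoring rules have the same limiting outcome.

### 3.3 Efficiency

Suppose that we had complete rankings and decided each pair by majority. Whenever all cross pairs are decided correctly, rules such as Copeland and Kemeny return the correct tiers. The rate $r_{\rm maj}$ of this benchmark is given by
$$h_{\rm maj}=1-e^{-r_{\rm maj}}=\min_{(i,j)}\psi(1-\pi_{ij},\pi_{ij}).$$

**Definition 2.** The *efficiency* of an approval design or scoring rule is
$$\operatorname{eff}=\inf\{h/h_{\rm maj} : F\text{ tiered},\ h_{\rm maj}>0\}.$$

If each voter supplied her ranking with probability $e$ and nothing otherwise, majority would have $h=e\,h_{\rm maj}$. So efficiency $e$ means that a design always learns at least as fast as majority on the rankings of a random fraction $e$ of the voters. In contested elections, $h$ and $r$ nearly coincide. For example, $h_{\rm maj}\ge0.93\,r_{\rm maj}$ whenever some cross pair is split 75–25 or more closely.

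## 4 Learning Rates and Optimal Design

### 4.1 Learning rates of Harmonic Approval

**Definition 3.** For a goal $G$, let
$$w_K=\frac1{1+\operatorname{dist}(K,\partial G)},\qquad \Lambda=\sum_{K=1}^{M-1}w_K.$$
*Harmonic Approval* is the design $D^*$ with $d_K=w_K/\Lambda$.

For one winner, $w_K=1/K$ and $\Lambda=H_{M-1}$. For $W$ winners, $\Lambda=H_W+H_{M-W}-1$. For a complete ranking, $D^*$ is uniform and $\Lambda=M-1$.

Our main tool compares approvals with head-to-head votes. Fix a cross pair. In a utility model, call a real number $\kappa$ *admissible* if $\kappa\ge1$ and $2\pi_{ij}\kappa\le1$. In a Mallows model, call it admissible if $1\le\kappa\le\phi^{-g}$, where $g=\sigma^*(j)-\sigma^*(i)$. Let
$$a_L=\Pr(\sigma(i)<\sigma(j),\ \sigma(i)\le L),\qquad b_L=\Pr(\sigma(j)<\sigma(i),\ \sigma(j)\le L).$$

**Proposition 2.** *For every tiered $F$, cross pair, admissible $\kappa$, and $L$ with $\max\partial G\le L\le M-1$,*
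$$\sum_{K\le L}w_K\big(t^i(K)-\kappa\,t^j(K)\big)\ \ge\ a_L-\kappa\,b_L.$$

To see where the weights come from, consider one winner $i$. When $i$ is approved and $j$ is not, $i$ is the last of the $K$ approved candidates with probability at most $1/K$. Hence $t^i(K)/K$ covers the voters who rank $i$ in position $K$ and prefer it to $j$. Summing over $K$ covers all voters who prefer $i$. The difficulty is that the weights can also overcount the voters who prefer $j$. The proof shows that the surplus favors $i$ by odds of at least $\kappa$, which is enough for the optimal Chernoff bound.

**Theorem 1.** *For every goal and every tiered $F$,*
$$h(D^*)\ge h_{\rm maj}/\Lambda.$$
*In particular, for every $N$, Harmonic Approval returns a wrong outcome with probability at most $M^2\exp(-Nh_{\rm maj}/\Lambda)$.*

**Comparison with arbitrary rules.** In the classical models, majority is close to the best possible rule. Let $F^{ij}$ be $F$ with $i$ and $j$ exchanged, and let
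$$h_{\rm opt}=\min_{(i,j)}\Big(1-\sum_\sigma\sqrt{F(\sigma)F^{ij}(\sigma)}\Big).$$
Call a rule *neutral* if it treats the candidates' names symmetrically. No neutral rule on complete rankings has an error exponent above $-\log(1-h_{\rm opt})$, even if it knows $F$ up to relabeling (Appendix A.2).

**Corollary 1.** *Under every Mallows model, $h(D^*)\ge h_{\rm opt}/\Lambda$. Under every Plackett–Luce or Thurstone model, $h(D^*)\ge h_{\rm opt}/(2\Lambda)$.*

**Short ballots.** Suppose that voters will name at most $L\ge\max\partial G$ candidates. The natural benchmark is then majority on ranked lists of length $L$, for which $h=\min_{(i,j)}\psi(a_L,b_L)$.

**Corollary 2.** *Under every Mallows or Plackett–Luce model, Harmonic Approval conditioned on $K\le L$ satisfies*
$$h\ge\frac{\min_{(i,j)}\psi(a_L,b_L)}{w_1+\dots+w_L}.$$

For one winner, the loss is at most $H_L$, however many candidates there are.

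### 4.2 Optimal design

Theorem 1 cannot be improved for any $M$ or $G$.

**Theorem 2.** *For every goal, $\operatorname{eff}(D^*)=1/\Lambda$, and every other approval design has efficiency strictly below $1/\Lambda$. This remains true if $F$ is restricted to asymptotically design-invariant location models with log-concave noise.*

In the hard instances, a block of $n$ nearly tied candidates sits at a cut and the noise is exponential. The organizer does not know $n$. Harmonic weights perform equally well for all the relevant $n$, and moving weight to help one block hurts another.

The table gives the worst-case number of approval ballots per complete ranking, $1/\operatorname{eff}$. The last two columns follow from the proof of Theorem 2.

| Goal | Harmonic Approval | Uniform $K$ | Best fixed $K$ |
|---|---|---|---|
| 1 winner of 20 | 3.55 | at least 19 | at least 36 |
| 4 winners of 20 | 4.46 | at least 19 | at least 30 |
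| 1 winner of 70 | 4.82 | at least 69 | at least 136 |

## 5 Theoretical Design Insights

### 5.1 Does better aggregation help?

Harmonic Approval counts all approvals equally. An organizer could instead weight ballots by their size, or fit a model to them. In the worst case, this gains at most a factor of two.

**Theorem 3.** *For every goal, every approval design $D$ and every $c>2$, there is a tiered $F$ with $0<r_{\rm maj}<\infty$ on which every neutral aggregation of the ballots has error exponent at most $c\,r_{\rm maj}/\Lambda$. One can take $F$ to be a Plackett–Luce model or the reversal of one. For one winner, Plackett–Luce models suffice.*

### 5.2 Do ranked ballots help?

Rankings remove the factor $\Lambda$ if they are aggregated by pairwise majority. They do not remove it if they are aggregated by a scoring rule chosen in advance.

**Theorem 4.** *For selecting $W$ winners, the highest efficiency of a scoring rule is $\Theta(1/\log M)$, uniformly in $W$. The rule $\beta^*(k)=\sum_{K\ge k}w_K$ has efficiency at least $1/\Lambda$. For one winner, plurality and Borda have efficiency $O(1/M)$, and the rule $\beta(k)=1/k$ has efficiency $O(\log M/M)$.*

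Every scoring rule is nearly flat over some range of positions. We place the two leading candidates in that range, and let a few voters rank one of them very high or very low. Those few voters create most of the variance. In particular, the Borda count on complete rankings has a worse guarantee than Harmonic Approval, by a factor $\Omega(M/\log M)$.

### 5.3 Heterogeneous electorates

Now let $F$ be an arbitrary mixture of tiered distributions with the same tiers. Groups of voters may have different noise laws and may disagree about the order within each tier. Utilities are then no longer independent. This class includes the mixtures of Mallows models that Garg et al. give as examples of design invariance.

**Theorem 5.** *For every such mixture, $h(D^*)\ge h_{\rm maj}/(2\Lambda^2)$. For one winner and every approval design, the infimum of $h/h_{\rm maj}$ over mixtures of two tiered distributions is at most $8/H_{\lfloor M/2\rfloor}^2$.*

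## 6 Discussion

An organizer does not need to estimate a tiered voter distribution in order to use approval ballots well. The number of candidates and the goal determine a unique minimax design. For selecting winners, its loss relative to majority on complete rankings is logarithmic.

Several questions remain. We prove the short-ballot guarantee only for the Mallows and Plackett–Luce models, and we do not know whether it holds for all tiered distributions. Our lower bounds concern designs fixed in advance, so they do not cover choosing $K$ from earlier votes. Finally, we assume that a voter's sincere ranking does not depend on her ballot size. Testing that assumption, and whether voters accept ballots of different sizes, requires experiments.

## A Proofs

### A.1 Tiered voter distributions

**Lemma 1.** *Let $X,Y$ be independent, with densities $f_i,f_j$ satisfying (1), and let $\pi=\Pr(Y>X)$. Let $E\subseteq\{(x,y):x>y\}$ be measurable and closed under increasing $x$ and decreasing $y$. Then*
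$$\Pr((Y,X)\in E)\le2\pi\Pr((X,Y)\in E).$$

*Proof.* Let $(X',Y')$ be an independent copy of $(X,Y)$. We must show that
$$2\Pr((X,Y)\in E,\ Y'>X')-\Pr((Y,X)\in E)\ge0.\tag{2}$$
Sort the four values as $z_1>z_2>z_3>z_4$. For $p<q$ with complementary indices $r<s$, put
$$\omega_{pq}=\omega_{qp}=f_i(z_p)f_i(z_q)f_j(z_r)f_j(z_s),\qquad T_{pq}=2\omega_{ps}-\omega_{qr}-\omega_{qs}.$$
The left side of (2) is the integral over sorted $z$ of $\sum_{pq\in\mathcal P}T_{pq}$, where $\mathcal P=\{pq:(z_p,z_q)\in E\}$. We show that this sum is nonnegative for every $z$.

Let $a=\omega_{13}-\omega_{24}$, $b=\omega_{14}-\omega_{24}$ and $c=\omega_{23}-\omega_{24}$. By (1), both $b$ and $c$ lie in $[0,a]$, and $\omega_{34}\le\omega_{24}$. Therefore
$$T_{14}\ge2a,\qquad T_{23}\ge-a,\qquad T_{12},T_{13}\ge2b-c,\qquad T_{24},T_{34}\ge2c-b.$$
If $\mathcal P$ is nonempty, it contains $14$. With $u=|\mathcal P\cap\{12,13\}|$ and $v=|\mathcal P\cap\{24,34\}|$, the sum is then at least
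$$(2-\mathbb I[23\in\mathcal P])\,a+(2u-v)\,b+(2v-u)\,c.$$
If $u,v\ge1$, all three coefficients are nonnegative. Otherwise $23\notin\mathcal P$, because $23\in\mathcal P$ forces $13,24\in\mathcal P$. The sum is then at least $2a-2\max(b,c)\ge0$. ∎

**Proof of Proposition 1.** Condition on all utilities other than $U_i,U_j$. Let $E$ be the set of $(x,y)$ such that, when these two values are added, $x$ is among the top $K$ and $y$ is not. Apply Lemma 1 and average. ∎

### A.2 Learning rates

We use two facts about the Mallows model. Given that the top $K$ candidates form the set $A$, the Kendall distance is the sum of three terms: the inversions within $A$, the inversions within its complement, and $\sum_{l\in A}\sigma^*(l)-K(K+1)/2$. Hence:

- **(M1)** The top set equals $A$ with probability proportional to $\phi^{\sum_{l\in A}\sigma^*(l)}$. In particular, $t^j(K)=\phi^g\,t^i(K)$.
- **(M2)** Given $A$, its internal order is Mallows. A member that precedes $s$ other members in $\sigma^*$ is last with probability $\phi^s/(1+\phi+\dots+\phi^{K-1})\le1/(s+1)$.

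**Proof of Proposition 2.** Write $\Gamma(K)=t^i(K)-\kappa t^j(K)$. By Proposition 1 and (M1), $\Gamma(K)\ge0$ for all $K$. Choose a cut $W$ with $i\le W<j$. We first show that, for $K>W$,
$$\frac{\Gamma(K)}{K-W+1}\ge\Pr(\sigma(i)=K<\sigma(j))-\kappa\Pr(\sigma(j)=K<\sigma(i)).\tag{3}$$

Fix a set $S$ of $K-1$ candidates other than $i,j$. Since $i\le W$, at least $K-W$ members $l$ of $S$ have $l>W$. Define
$$\Delta=\Pr(\text{top }K=S\cup\{i\})-\kappa\Pr(\text{top }K=S\cup\{j\}).$$
Define $\Delta_0$ in the same way, but also require that $i$ in the first event, and $j$ in the second, be in position $K$. Summing over $S$ gives (3), provided that
$$\Delta\ge(K-W+1)\,\Delta_0.\tag{4}$$

*Utility models.* Let $P_l(u)=\Pr(U_l<u)$ and $Q_l=1-P_l$. Put
$$\Theta=Q_iP_j-\kappa Q_jP_i,\qquad \lambda=f_iP_j-\kappa f_jP_i,\qquad R=\prod_{l\notin S\cup\{i,j\}}P_l.$$
Lemma 1 with $E=\{x>u>y\}$ gives $\Theta(u)\ge0$. Integrating (1) over $x>y=u$ gives $Q_if_l\ge f_iQ_l$ for every $l>W$, including $l=j$.

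Where $Q_i>0$, set $\rho=f_i/Q_i$. Then $f_j\ge\rho Q_j$, so $\lambda\le\rho\Theta$. Consequently,
$$\lambda Q_l\le\rho\,\Theta Q_l\le\Theta f_l\qquad(l>W).\tag{5}$$
Where $Q_i=0$, we have $f_i=0$ and $\lambda\le0$ almost everywhere, so $\lambda Q_l\le\Theta f_l$ there too.

Decompose by the identity and the utility of the candidate in position $K$:
$$\Delta_0=\int R\,\lambda\prod_{m\in S}Q_m\,du,\qquad \Delta=\Delta_0+\sum_{l\in S}\int R\,\Theta f_l\prod_{m\in S\setminus\{l\}}Q_m\,du.$$
Every term of the sum is nonnegative. By (5), at least $K-W$ of them are at least $\Delta_0$. This proves (4).

*Mallows models.* By (M1), $\Delta\ge0$. Let $\alpha_i$ be the probability that $i$ is in position $K$, given the top set $S\cup\{i\}$, and define $\alpha_j$ likewise. By (M2), $\alpha_i\le\alpha_j$ and $\alpha_i\le1/(K-W+1)$. So $\Delta_0\le\alpha_i\Delta\le\Delta/(K-W+1)$, which is (4).

*Summing over $K$.* Reversing the rankings exchanges the roles of $i$ and $j$, replaces $K,W$ by $M-K,M-W$, and preserves admissibility. Thus (3) gives, for $K<W$,
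$$\frac{\Gamma(K)}{W-K+1}\ge\Pr(\sigma(i)<\sigma(j)=K+1)-\kappa\Pr(\sigma(j)<\sigma(i)=K+1).\tag{6}$$
The event defining $a_L$ is the disjoint union of

- $\{\sigma(i)<\sigma(j)=K+1\}$ for $K<W$,
- $\{\sigma(i)\le W<\sigma(j)\}$, and
- $\{\sigma(i)=K<\sigma(j)\}$ for $W<K\le L$.

The same holds for $b_L$ with $i,j$ exchanged. Adding (6), the definition of $\Gamma(W)$, and (3) yields
$$\sum_{K\le L}\frac{\Gamma(K)}{1+|K-W|}\ge a_L-\kappa b_L.$$
The result follows because $\Gamma(K)\ge0$ and $w_K\ge1/(1+|K-W|)$. ∎

**Proof of Theorem 1 and Corollary 2.** By the AM–GM inequality,
$$\psi(x,y)\ge(1-1/\kappa)(x-\kappa y),$$
with equality when $\kappa=\sqrt{x/y}$. So if $\kappa=\sqrt{a_L/b_L}$ is admissible, Proposition 2 gives
$$\psi\Big(\sum_{K\le L}w_Kt^i(K),\ \sum_{K\le L}w_Kt^j(K)\Big)\ge(1-1/\kappa)(a_L-\kappa b_L)=\psi(a_L,b_L).\tag{7}$$
We check admissibility in three cases, writing $\pi=\pi_{ij}$.

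- *Utility models with $L=M-1$.* Here $(a_L,b_L)=(1-\pi,\pi)$, and $2\pi\kappa=2\sqrt{\pi(1-\pi)}\le1$. If $\pi=0$, every $\kappa\ge1$ is admissible, and (7) follows by letting $\kappa\to\infty$.
- *Plackett–Luce models with any $L$.* Which of $U_i,U_j$ is larger is independent of their maximum and the other utilities. So $a_L/b_L=(1-\pi)/\pi$, as in the first case.
- *Mallows models with any $L$.* Exchanging $i$ and $j$ maps the event defining $a_L$ bijectively onto the event defining $b_L$. It increases the Kendall distance by between $1$ and $2g-1$. So $1\le a_L/b_L\le\phi^{-2g}$.

Since $\psi$ is homogeneous of degree one, dividing (7) by $\sum_{K\le L}w_K$ and minimizing over cross pairs proves both results. The error bound follows from $r\ge h$. ∎

**Upper bounds on error exponents.** We use Chernoff's (1952) theorem. In any test between $N$ samples from $P$ and $N$ samples from $P'$ on a finite set, the larger error probability has exponent at most $-\log\inf_{0<s<1}\sum P^sP'^{\,1-s}$.

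If a relabeling exchanges $P$ and $P'$, this sum is convex in $s$ and symmetric about $1/2$. The bound is then $-\log B(P,P')$, where $B(P,P')=\sum\sqrt{PP'}$. A neutral rule has the same error probability under $F$ and $F^{ij}$, whose correct outcomes differ. The bound therefore applies to it, with $P,P'$ the laws of one ballot.

**Proof of Corollary 1.** In a Mallows model, exchanging an inverted pair lowers the distance by at least one. It lowers it by exactly one if the pair is adjacent in $\sigma^*$. So an adjacent cross pair attains $h_{\rm maj}$, and for that pair
$$B(F,F^{ij})=\frac{2\sqrt\phi}{1+\phi}=1-h_{\rm maj}.$$

In a utility model, take a pair attaining $h_{\rm maj}$ and write $\pi=\pi_{ij}$. By Cauchy–Schwarz, passing from utilities to rankings cannot decrease $B$. Hence $B(F,F^{ij})\ge(\int\sqrt{f_if_j})^2$.

For Plackett–Luce weights $v_i,v_j$, this bound equals $4v_iv_j/(v_i+v_j)^2=4\pi(1-\pi)$. For unit-variance Gaussians with means $\gamma$ apart, it equals $e^{-\gamma^2/4}$. In that case, $(1-2\pi)^2$ is the standard Gaussian measure of the square $[-\gamma/\sqrt2,\gamma/\sqrt2]^2$, whose inscribed disc has measure $1-e^{-\gamma^2/4}$. So in both models,
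$$B(F,F^{ij})\ge4\pi(1-\pi)=(1-h_{\rm maj})^2\ge1-2h_{\rm maj}.$$
Now apply Theorem 1. ∎

### A.3 Optimal design

**Blocks.** Fix a cut $W$ and a size $n\ge2$. A *lower block* consists of the special candidate $W$ and the next $n-1$ candidates, which must lie in the tier just below the cut. An *upper block* consists of the special candidate $W+1$ and the preceding $n-1$ candidates, which must lie in the tier just above it.

Given a vector $d$, put $y_k=d_{W+k-1}$ for a lower block and $y_k=d_{W-k+1}$ for an upper block. Let
$$S_m=\sum_{k<m}k\,y_k\qquad(2\le m\le n).$$

**Lemma 2.** *There is a family of blocks, with positive weights summing to one, such that the weighted average of $S_n/(n-1)$ equals $1/\Lambda$ for every design. Each coordinate $d_K$ occurs among $y_1,\dots,y_{n-1}$ for some block in the family.*

*Proof.* Assign each $K$ to a nearest cut. Split the interval assigned to $W$ into two sides that share $W$, and give each side half of $d_W$. If a side has entries $y_1,\dots,y_b$, then it has blocks of sizes $2,\dots,b+1$, and summation by parts gives
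$$\frac{y_1}2+\sum_{k=2}^by_k=\begin{cases}S_2/2,&b=1,\\[2pt] \displaystyle\sum_{k=2}^{b-1}\frac{S_{k+1}}{k(k+1)}+\frac{S_{b+1}}b,&b\ge2.\end{cases}$$
Adding these identities expresses $\sum_Kd_K$ as a sum $\sum\alpha S_n$ over blocks, with positive coefficients $\alpha$ that do not depend on $d$. For $d=w$, these blocks have $y_k=1/k$ and $S_n=n-1$. So $\Lambda=\sum\alpha(n-1)$, and we may take the weights $\alpha(n-1)/\Lambda$. ∎

**Isolating a block.** In a location model, fix the locations inside a block, and give each candidate $l$ outside it the location $\tau(W-l)$. For large $\tau$, the model is tiered if the block's locations respect the tiers. As $\tau\to\infty$, each outside candidate $l$ takes position $l$ with probability tending to one. Cross pairs not contained in the block then have $\pi_{ij}\to0$.

The quantities $h(D)$, $h_{\rm maj}$ and $B$ are continuous in $F$. We may therefore compute in this limit, and any strict inequality also holds for large finite $\tau$.

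**Proof of Theorem 2.** Isolate a lower block, with standard exponential noise. Give $i=W$ the location $-\log(1-\delta)$, and give the other block members location $0$. For large finite $\tau$, this model has full support and all $\pi_{ij}<1/2$, so it is design-invariant.

By memorylessness, each other member independently falls below the support of $U_i$ with probability $\delta$, and otherwise has the law of $U_i$. So $\pi_{ij}=(1-\delta)/2$ within the block, and $h_{\rm maj}\sim\delta^2/2$ as $\delta\to0$.

For $k<n$, the probability that $i$ is among the top $k$ of the block is
$$p_k=\frac kn+(n-1)\delta\Big(\frac k{n-1}-\frac kn\Big)+O(\delta^2)=\frac kn(1+\delta)+O(\delta^2).$$
For any other member $j$, it is $(k-p_k)/(n-1)$. Hence
$$t^i(D)-t^j(D)=\frac{\delta S_n}{n-1}+O(\delta^2).\tag{8}$$
As $\delta\to0$, both $t^i(D)$ and $t^j(D)$ tend to
$$\sum_{k<n}y_k\frac{k(n-k)}{n(n-1)}=\frac{S_2+\dots+S_n}{n(n-1)}.$$

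For $n=2$, the pair has $t^i(D)=y_1(1-\pi_{ij})$ and $t^j(D)=y_1\pi_{ij}$, so $\operatorname{eff}(D)\le y_1$. If $y_1>0$, the limits above give, for every $n$,
$$\operatorname{eff}(D)\le\frac{n\,S_n^2}{2(n-1)(S_2+\dots+S_n)}.\tag{9}$$
Negating the utilities gives the same bounds for upper blocks.

Suppose that $\operatorname{eff}(D)\ge1/\Lambda$, and put $s_n=\Lambda S_n$. We claim that $s_n\ge n-1$, with equality only if $s_m=m-1$ for all $m\le n$. For $n=2$, this is the bound $\operatorname{eff}(D)\le y_1$. For $n\ge3$, (9) and induction give
$$s_n^2-\frac{2(n-1)}n\,s_n\ \ge\ \frac{2(n-1)}n\sum_{m=2}^{n-1}s_m\ \ge\ \frac{(n-1)^2(n-2)}n.$$
The two ends are equal at $s_n=n-1$ and at one negative value. Thus $s_n\ge n-1$, strictly so if some earlier $s_m$ exceeds $m-1$. This proves the claim.

By Lemma 2, the weighted average of $s_n/(n-1)$ is one. So equality holds for every block of the family. This forces $\Lambda y_k=1/k$ throughout those blocks, and hence $D=D^*$. Finally, $\operatorname{eff}(D^*)\le d_W=1/\Lambda$, which matches Theorem 1. ∎

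For the table, the bound $\operatorname{eff}(D)\le d_W$ handles uniform $K$ and every fixed $K\ne W$. For $K=W$, (9) gives $\operatorname{eff}\le n/(2(n-1)^2)$ with $n=M-W+1$.

### A.4 Design insights

**Proof of Theorem 3.** By Lemma 2, some block has $S_n/(n-1)\le1/\Lambda$. After reversal if necessary, it is a lower block. With one winner, the only upper block is also a lower block, so no reversal is needed.

Isolate the block in a Plackett–Luce model. Give its special candidate $i$ weight $1+\delta$, and the other members weight $1$. Then $r_{\rm maj}\sim\delta^2/8$. Put $J_k=H_n-H_{n-k}$. The probability that $i$ is outside the top $k$ of the block is
$$\prod_{s=0}^{k-1}\frac{n-1-s}{n-s+\delta}=\frac{n-k}n(1-\delta J_k)+O(\delta^2).$$
So for another member $j$ and $K=W+k-1$,
$$t^i(K)-t^j(K)=\frac{\delta(n-k)J_k}{n-1}+O(\delta^2),\qquad \psi(t^i(K),t^j(K))\sim\frac{\delta^2\,n(n-k)J_k^2}{4k(n-1)}.$$
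By Cauchy–Schwarz,
$$J_k^2\le k\sum_{s=n-k+1}^n\frac1{s^2}\le\frac{k^2}{n(n-k)}.$$
Thus $\psi(t^i(K),t^j(K))\le\delta^2k/(4(n-1))+o(\delta^2)$.

Let $P,P'$ be the laws of an entire approval ballot under $F,F^{ij}$. The non-special members are exchangeable. So, given $K$, the probability of a possible approval set depends only on whether it contains $i$. It follows that
$$1-B(P,P')=\sum_Kd_K\,\psi(t^i(K),t^j(K))\le\frac{\delta^2S_n}{4(n-1)}+o(\delta^2).$$
Hence $-\log B(P,P')\le(2+o(1))\,r_{\rm maj}/\Lambda$. Take $\delta$ small, then $\tau$ large, and apply Chernoff's theorem. ∎

**Proof of Theorem 4.** The score $\beta^*(k)/\Lambda$ is the probability that Harmonic Approval approves position $k$. By Jensen's inequality, $r(\beta^*)\ge r(D^*)$; this is the argument of Garg et al. (2019, Theorem 1). Since $\Lambda=O(\log M)$, it remains to prove the upper bounds.

Consider first one winner, with $M\ge8$. Put $q=\lfloor M/4\rfloor$ and $V=\beta(1)-\beta(q)$. For $2\le n\le q$, put
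$$g_n=\frac2n\sum_{K<n}K\big(\beta(K)-\beta(K+1)\big).$$
When candidates $1,2$ always occupy the top two positions, the rule either agrees with majority on them or ties them. So $\operatorname{eff}(\beta)\le1$, and $\operatorname{eff}(\beta)=0$ unless $\beta(1)>\beta(2)$. Assume the latter, so that $g_n,V>0$. We show that
$$\operatorname{eff}(\beta)\le144\,g_n/V.\tag{10}$$

Let $\eta=g_n/V$. We may assume that $\eta\le1/4$. Take
$$f_1(u)=1+\delta(2u-1),\qquad f_2(u)=1\qquad(0\le u\le1).$$
Let $n-2$ *rivals* have uniform utilities on $[0,1-\eta]$, and let $M-n$ *outsiders* have uniform utilities on $[0,\eta]$. This model is tiered. For small $\delta$, its closest cross pair is $(1,2)$, with $1-2\pi_{12}=\delta/3$. So $h_{\rm maj}\sim\delta^2/18$.

Let $A=\beta(\sigma(1))-\beta(\sigma(2))$. Write $\mathbb E_0$ for expectation at $\delta=0$, and put $v=\mathbb E_0A^2$. Since $A$ is antisymmetric in $(U_1,U_2)$,
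$$\mathbb E_\delta A=\delta\,\mathbb E_0[A(U_1-U_2)]\le\delta\,\mathbb E_0|A|.$$
The function $-\log\mathbb E_\delta e^{-zA}$ is concave in $z$, and $A$ is bounded. Expanding at $z=0$ therefore gives $r_{12}(\beta)=(\mathbb E_\delta A)^2/(2v)+o(\delta^2)$. Hence
$$\operatorname{eff}(\beta)\le9\,(\mathbb E_0|A|)^2/v.\tag{11}$$

*The numerator.* Let $E$ be the event that $U_1,U_2\in(\eta,1-\eta)$. Its complement has probability at most $4\eta$. On $E$, the positions of $1,2$ equal their positions among the $n$ non-outsiders. Given only that $U_1,U_2<1-\eta$, those $n$ candidates are in uniformly random order. Their top $K$ then contains exactly one of $1,2$ with probability $2K(n-K)/(n(n-1))\le2K/n$. So $\mathbb E_0[|A|\,\mathbb I_E]\le g_n$, and Cauchy–Schwarz gives
$$\mathbb E_0|A|\le g_n+2\sqrt{\eta v}.$$

*The denominator.* Condition on one of the two candidates having utility $x\in(\eta,1-\eta)$, with $m$ rivals above $x$. There are two disjoint ways for $|A|$ to be large.

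- With probability $\eta$, the other has utility above $1-\eta$. Then $|A|\ge\beta(1)-\beta(m+1)$.
- With probability at least $\eta/2$, the other has utility below $\eta$ and is beaten by at least $q-1$ outsiders. Then $|A|\ge\beta(m+1)-\beta(q)$.

These two lower bounds are nonnegative and sum to $V$, so their squares sum to at least $V^2/2$. Either candidate can be the middle one, so
$$v\ge2(1-2\eta)\cdot\frac\eta2\cdot\frac{V^2}2\ge\frac{\eta V^2}4.$$
Since $g_n=\eta V$, we obtain $\mathbb E_0|A|\le4\sqrt{\eta v}$. Now (11) gives (10).

Sum $g_n$ over the powers of two $n=2,4,\dots\le q$. Each difference $\beta(K)-\beta(K+1)$ with $K<q$ receives a coefficient of at most $4$. So one of these $n$ has $g_n\le4V/\lfloor\log_2q\rfloor$, and $\operatorname{eff}(\beta)=O(1/\log M)$.

The bounds for specific rules also follow from (10). For Borda, $g_2/V=1/(q-1)$. For plurality, $g_q/V=2/q$. For $\beta(k)=1/k$, we have $g_q/V\le4H_q/q$.

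For general $W$, reversal lets us assume that $W\le M/2$. Give $W-1$ of the winners uniform utilities on $[2,3]$. What remains is the one-winner problem on $M-W+1\ge M/2$ candidates, with shifted scores. ∎

**Proof of Theorem 5.** The value $\kappa=1$ is admissible in every component, and Proposition 2 is linear in $F$. So every cross pair of the mixture satisfies $t^i(D^*)-t^j(D^*)\ge m/\Lambda$, where $m=1-2\pi_{ij}$. Since $t^i(D^*)+t^j(D^*)\le1$,
$$\psi(t^i(D^*),t^j(D^*))\ge\frac{m^2}{2\Lambda^2}\ge\frac{1-\sqrt{1-m^2}}{2\Lambda^2}=\frac{\psi(1-\pi_{ij},\pi_{ij})}{2\Lambda^2}.$$

For the converse, let $q=\lfloor M/2\rfloor$ and $s=\sum_{K\le q}d_K$. We may assume that $s>0$, since otherwise $d_1=0$ and the infimum is zero. For the lower blocks at $W=1$, summation by parts gives
$$s=\sum_{k=1}^{q-1}\frac1{k+1}\cdot\frac{S_{k+1}}k+\frac{S_{q+1}}q.$$
The coefficients of the ratios $S_{k+1}/k$ sum to $H_q$. So some block has $S_n/(n-1)\le s/H_q$.

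Mix two models with equal weights. The first is the isolated exponential model on this block, from the proof of Theorem 2. In the second, $U_1,U_2$ are uniform on $[0,1]$ and all other utilities are uniform on $[0,1/2]$.

The second model is tiered and symmetric in candidates $1,2$. With probability $1/2$, exactly one of them has utility above $1/2$. That candidate is then first, and the other has a uniform position in $\{2,\dots,M\}$. So every $K\le q$ separates them with probability at least $1/4$.

In the mixture, we therefore have $t^1(D)+t^2(D)\ge s/8$. By (8),
$$t^1(D)-t^2(D)\le\frac{\delta s}{2H_q}+O(\delta^2).$$
The margin $1-2\pi_{12}$ is $\delta/2$, while every other cross pair has margin at least $1/4$. Thus $h_{\rm maj}\sim\delta^2/8$, and
$$\limsup_{\delta\to0}\frac{h(D)}{h_{\rm maj}}\le\frac{(s/H_q)^2}{s/8}\le\frac8{H_q^2}.\qquad∎$$
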